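# Spring-damper Networks with a Moving Center of Mass: the Optimal Rate $K^{-3/2}$ for Distributed Optimization on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Açıkmeşe and Mesbahi showed that a network can minimize a sum of non-smooth convex functions over the probability simplex at rate $O(K^{-1/2})$ with explicit updates and $O(K^{-1})$ with implicit updates, where $K$ counts communication rounds. Under their assumptions, we obtain $O(K^{-1})$ and $O(K^{-3/2})$. The bounds contain no logarithms and do not depend on the dimension. With several subgradient steps per iteration, the explicit method reaches accuracy $\varepsilon$ on a fixed graph using $O(\varepsilon^{-2/3})$ rounds, $O(\varepsilon^{-4/3})$ subgradients and $O(\varepsilon^{-2}\log n)$ bits. A lower bound shows that the rate $K^{-3/2}$ is optimal on every connected graph.

## 1 Introduction

In distributed optimization, each node of a graph holds one term of a sum of convex functions, and the nodes minimize the sum by exchanging messages with their neighbors. Methods are commonly compared by the error left after $K$ rounds of communication. For non-smooth costs, subgradient schemes leave an error of about $K^{-1/2}$ [3], and primal-dual schemes reach $K^{-1}$ [11, 16].

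An important case is that of a variable in the probability simplex of a high-dimensional space $\mathbb R^n$. Yu, Açıkmeşe and Mesbahi [20] treat it with a mass-spring-damper network whose kinetic energy is a Bregman divergence. Their explicit discretization has rate $K^{-1/2}$ when subgradients are bounded in the $l_2$ norm. Their implicit discretization has rate $K^{-1}$, with a constant that involves the $l_2$ norm of a Lagrange multiplier. The entropic methods of [11, 15] also have rate $K^{-1}$, as does the method of [8] for time-varying graphs.

The rate $K^{-1}$ is optimal on a high-dimensional Euclidean ball [1, 16]. The solutions of the hard instances have large $l_1$ norm, however, so those instances do not fit in the simplex. This leaves open whether $K^{-1}$ is the right rate in the setting of [20].

We show that it is not. Our network keeps the springs and dampers, but replaces the kinetic energy by a distribution of mass over $\mathbb R^n$. The dampers are attached to its center. Each iteration either lowers the energy of the network or removes a third of the mass. The table gives the resulting complexities on a fixed graph, with logarithms omitted in the first three rows.

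| Method | Rounds | Subgradients per node |
|---|---|---|
| Explicit method of [20] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Implicit method of [20] | $\varepsilon^{-1}$ | exact subproblems |
| Methods of [11, 16] | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Theorem 1, $T=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Theorem 1, $T=N$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-4/3}$ |
| Theorem 2 | $\varepsilon^{-2/3}$ | exact subproblems |
| Lower bound, Theorem 3 | $\varepsilon^{-2/3}$ | any number independent of $n$ |

The closest earlier work is centralized. Guzmán [6] asked whether an $l_1$ constraint speeds up the minimization of functions that are regular in the $l_2$ norm. Preprints from 2026 by Martínez-Rubio, Bullins, Guzmán and Molina [14], quoted here from memory, answer this up to logarithmic factors. They obtain rate $K^{-1}$ for Lipschitz functions and $K^{-3}$ for smooth ones. Combined with Moreau smoothing, the latter would give the exponent $3/2$ for exact subproblems, again up to logarithms. A related speed-up is known for matrix games [7]. The present results go further in three ways:

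1. They remove all logarithms and all dependence on $n$ from the rates, including the centralized Lipschitz rate (Theorem 1 with one node).
2. They attain $K^{-3/2}$ with only $O(\varepsilon^{-4/3})$ subgradients and an optimal number of bits.
3. They include a matching lower bound for every graph.

Several ingredients are borrowed. These are the center-of-gravity method [12] and its version with a log-concave prior [4], the acceptance test of accelerated level methods [9], and the inner loop of gradient sliding [10]. The lower bound adapts the chains of [1, 19].

Section 2 collects the tools. Section 3 presents the algorithms and their rates, Section 4 constructs worst-case examples, and Section 5 discusses limitations.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the $l_2$ norm, $\|\cdot\|_1$ for the $l_1$ norm and $x[j]$ for the $j$-th entry of $x$. The simplex is $\{x\in\mathbb R^n: x\ge0,\ \|x\|_1=1\}$.

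### 2.1 Graph theory

The graph $\mathcal G$ is undirected and connected, with $m$ nodes, diameter $D$ and incidence matrix $E$. Given positive edge weights $s$ and $d$, we follow [20] and set
$$E_s=(E\operatorname{diag}\sqrt s)\otimes I_n,\qquad L_s=E_sE_s^\top,\qquad L_d=(E\operatorname{diag}(d)E^\top)\otimes I_n .$$
Let $\lambda$ be the largest eigenvalue of $L_d$, let $\gamma=\max_e s_e/d_e$, and let $\alpha=\min\{1/\lambda,1/(2\gamma)\}$. This $\alpha$ is the step size of [20, Theorem 2].

In one round, every node may send a message to each neighbor. We fix a breadth-first spanning tree. In at most $2D$ rounds, its root can collect the sum of vectors held by the nodes and send a reply to all of them.

### 2.2 Convex analysis

Let $\nu$ have a log-concave density and let $C$ be convex with $\nu(C)>0$. We call $z$ a *center* of $(\nu,C)$ if every half-space $H$ with $z$ on its boundary satisfies
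$$\tfrac13\nu(C)\le\nu(C\cap H)\le\tfrac23\nu(C).$$
The centroid of $\nu$ restricted to $C$ is a center. Indeed, by Grünbaum's inequality for log-concave densities [5, 13], each half-space containing the centroid carries at least a fraction $1/e$ of the mass.

Šidák's inequality [17] states that a centered Gaussian vector $\xi$ satisfies
$$\mathbb P(|\langle a_t,\xi\rangle|\le\delta\ \ \forall t)\ge\prod_t\mathbb P(|\langle a_t,\xi\rangle|\le\delta)$$
for any finite family of vectors $a_t$. For a standard normal $g$ and $b>0$, we have $\mathbb P(|g|\le b)\ge1-e^{-b^2/2}\ge(1+2/b^2)^{-1}\ge e^{-2/b^2}$. Hence
$$\mathbb P\big(|\langle a_t,\xi\rangle|\le\delta\ \ \forall t\big)\ge\exp\Big(-\frac2{\delta^2}\sum_t\mathbb E\langle a_t,\xi\rangle^2\Big).\tag{1}$$
By conditioning and Jensen's inequality, (1) also holds when $\xi$ is a mixture of centered Gaussian vectors.

The Gaussian width of a compact convex set $Y$ is $w(Y)=\mathbb E\max_{y\in Y}\langle g,y\rangle$, where $g\sim\mathcal N(0,I_n)$. The McMullen–Vitale inequality [18] states that for $\sigma>0$,
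$$(2\pi\sigma^2)^{-n/2}\int e^{-\operatorname{dist}(x,Y)^2/(2\sigma^2)}\,dx\le e^{w(Y)/\sigma}.\tag{2}$$

## 3 Spring-damper networks with a moving center of mass

This section defines one iteration scheme, (SD). An explicit local step leads to Theorem 1, and an implicit one leads to Theorem 2. The problem is
$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\quad E_s^\top x=0,\quad x\in\mathcal X=\mathcal X_0^m.\tag{P}$$
Equivalently, we minimize $F=\sum_if_i$ over $\mathcal X_0$.

**Assumption 1.**

1. $\mathcal X_0\subset\mathbb R^n$ is closed and convex, and each $f_i:\mathcal X_0\to\mathbb R$ is closed and convex.
2. There are $x^\star=\mathbf 1_m\otimes x^\circ\in\mathcal X$, $g^\star\in\partial f(x^\star)$ and $u^\star$ such that $-g^\star-E_su^\star$ lies in the normal cone of $\mathcal X$ at $x^\star$.
3. A number $R>0$ is known such that either (a) $\|x^\circ\|_1\le R$, or (b) $\max_{x\in\mathcal X_0}\|x\|\le R$ and $w(\mathcal X_0)\le R$.

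**Remark 1.** Items 1 and 2 are assumed in [20]. On the simplex, item 3(a) holds automatically with $R=1$. Item 3(b) covers other geometries. For example, the convex hull of $M\ge2$ points in the unit ball has $R=\sqrt{2\ln M}$.

Put $F^\star=F(x^\circ)$ and $\ell(x)=f(x)+\langle E_su^\star,x\rangle$. By item 2, $x^\star$ minimizes $\ell$ over $\mathcal X$, and $\ell(x^\star)=F^\star=\min_{\mathcal X_0}F$.

For $\delta>0$, put $\sigma=\delta/5$. Let $\nu_\delta$ be the probability measure on $\mathbb R^n$ with density proportional to
$$e^{-\|x\|_1/\sigma}\ \text{ in case (a)},\qquad e^{-\operatorname{dist}(x,\mathcal X_0)^2/(2\sigma^2)}\ \text{ in case (b)}.$$
Both densities are log-concave. The first lemma shows that this mass admits only $O(R/\delta)$ central cuts that keep $x^\circ$ with margin $\delta$. The usual Bregman argument gives a bound of order $\delta^{-2}$, and this difference is the source of the faster rates.

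**Lemma 1.** *Suppose Assumption 1 holds, and let $C_0=\mathbb R^n$. For $t=1,\dots,M$, let $z_t$ be a center of $(\nu_\delta,C_{t-1})$, let $a_t$ be a unit vector, and let $C_t=C_{t-1}\cap\{x:\langle a_t,x-z_t\rangle\le0\}$. If $\langle a_t,z_t-x^\circ\rangle\ge\delta$ for all $t$, then $M\le21R/\delta$.*

*Proof.* The definition of a center gives $\nu_\delta(C_M)\le(2/3)^M$. Let $B=\{\xi:|\langle a_t,\xi\rangle|\le\delta\ \forall t\}$. The margin condition gives $x^\circ+B\subset C_M$. Moreover,
$$\nu_\delta(x^\circ+B)\ge e^{-R/\sigma}\,\mathbb P(\xi\in B),$$
where $\xi\sim\nu_\delta$ in case (a) and $\xi\sim\mathcal N(0,\sigma^2I_n)$ in case (b). In case (a), this follows from $\|x^\circ+\xi\|_1\le R+\|\xi\|_1$. In case (b), it follows from $\operatorname{dist}(x^\circ+\xi,\mathcal X_0)\le\|\xi\|$ and (2).

A Laplace variable of scale $\sigma$ is a centered Gaussian whose variance is exponentially distributed with mean $2\sigma^2$. In both cases, therefore, $\xi$ is a mixture of centered Gaussians with $\mathbb E\langle a_t,\xi\rangle^2\le2\sigma^2$. By (1), $\mathbb P(\xi\in B)\ge e^{-4M/25}$. Combining these bounds,
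$$M\Big(\ln\frac32-\frac4{25}\Big)\le\frac{5R}{\delta}.$$
The factor in parentheses exceeds $0.245$, which proves the claim. ∎

We now describe the network. Fix weights $\pi_i>0$ with sum one and a stiffness $\rho>0$. For $y=(y_1,\dots,y_m)$, define
$$\bar y=\sum_i\pi_iy_i,\qquad S(y)=\sum_i\pi_i\|y_i-\bar y\|^2,\qquad\Phi(y)=f(y)+\frac\rho2S(y).$$
Thus $\Phi$ is the cost plus the energy of springs joining each node to the barycenter.

Fix $N=2^J$ and an integer $T$ with $1\le T\le N$. The method runs in stages $j=0,\dots,J$, with parameters
$$\delta_j=2^{-j}R,\qquad\theta_j=\max\{2^{-j},1/T\},\qquad\mu_j=\rho\theta_j,\qquad\Delta_j=\mu_j\delta_j^2 .$$
We drop the index $j$ within a stage. The state consists of $y\in\mathcal X$ and a polyhedron $C$. One iteration is
$$
\begin{aligned}
&z=\text{a center of }(\nu_\delta,C),\\
&\phi_i(\cdot)=f_i(\cdot)+\rho\pi_i(1-\theta)\langle y_i-\bar y,\cdot\rangle+\tfrac{\mu\pi_i}2\|\cdot-z\|^2,\\
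&(x_i,p_i)=\text{result of a local step on }\phi_i,\qquad v=\textstyle\sum_i\phi_i(x_i),\\
&\text{if }v\le\Phi(y)-\Delta,\text{ accept: }\quad y\leftarrow(1-\theta)y+\theta x,\\
&\text{otherwise reject: }\quad C\leftarrow C\cap\{\xi:\langle z-\bar p,\xi-z\rangle\le0\}.
\end{aligned}\tag{SD}
$$
The local steps are specified below and return $x_i\in\mathcal X_0$. The last term of $\phi_i$ acts as a damper between node $i$ and the center $z$.

Stage $0$ consists of one local step with $z=0$, followed by $y\leftarrow x$. It needs no initial $y$, since $\theta_0=1$. Each stage $j\ge1$ resets $C$ to $\mathbb R^n$ and performs $64\cdot2^j$ iterations.

An iteration requires only $\bar x$, $\bar p$ and $v-\Phi(y)$, each of which is a sum of locally known terms. The root collects these sums and sends back $\bar x$, the decision and the next $z$. There are fewer than $128N$ iterations, so the method uses at most $256DN$ rounds, with messages of $O(n)$ numbers. A budget of $K\ge256D$ rounds therefore allows
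$$N>\frac K{512D}.\tag{3}$$

The next lemma is the common part of both convergence proofs. Its tolerances will also absorb rounding errors.

**Lemma 2.** *Suppose Assumption 1 holds. Suppose that for some $\eta\ge0$, every iteration satisfies*
$$v+\frac\mu2\sum_i\pi_i\|x^\circ-p_i\|^2\le\sum_i\phi_i(x^\circ)+\eta+\Delta.\tag{4}$$
*Then the final state satisfies*
$$\Phi(y)\le F^\star+\eta+\frac{3\rho R^2}{TN^2}.$$
*This remains true for an inexact test, provided that $v\le\Phi(y)-\Delta/2$ at accepted steps and $v\ge\Phi(y)-3\Delta/2$ at rejected steps.*

*Proof.* Let $y^+=(1-\theta)y+\theta x$. Since $\sum_i\pi_i(y_i-\bar y)=0$,
$$S(y^+)=(1-\theta)^2S(y)+2\theta(1-\theta)\sum_i\pi_i\langle y_i-\bar y,x_i\rangle+\theta^2S(x).$$
We have $S(x)\le\sum_i\pi_i\|x_i-z\|^2$ and $\mu=\rho\theta$. Together with the convexity of $f$, this gives
$$\Phi(y^+)\le(1-\theta)\Phi(y)+\theta v.\tag{5}$$
Also $\sum_i\phi_i(x^\circ)=F^\star+\frac\mu2\|x^\circ-z\|^2$. Hence (4) and Jensen's inequality give
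$$v\le F^\star+\eta+\Delta+\frac\mu2\big(\|x^\circ-z\|^2-\|x^\circ-\bar p\|^2\big).\tag{6}$$

We show by induction that $\Phi(y)\le F^\star+\eta+3\Delta_j$ at the end of stage $j$. For $j=0$, this follows from (5), (6) and $\|x^\circ\|\le R$.

Let $j\ge1$, and suppose that the bound fails at the end of stage $j$. By (5), each accepted step lowers $\Phi$ by at least $\theta\Delta/2$, and a rejected step leaves it unchanged. Thus $\Phi(y)>F^\star+\eta+3\Delta$ throughout the stage. Since $\Delta_{j-1}\le8\Delta_j$, the stage began with $\Phi(y)\le F^\star+\eta+24\Delta$. It therefore contains at most $42/\theta\le42\cdot2^j$ accepted steps.

At a rejected step, $v>F^\star+\eta+3\Delta/2$. With $a=z-\bar p$, inequality (6) yields
$$\delta^2<\|x^\circ-z\|^2-\|x^\circ-\bar p\|^2=2\langle a,z-x^\circ\rangle-\|a\|^2 .$$
Hence $a\ne0$ and $\langle a,z-x^\circ\rangle>\frac12(\delta^2+\|a\|^2)\ge\delta\|a\|$. By Lemma 1, the stage contains at most $21\cdot2^j$ rejected steps.

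The stage thus has at most $63\cdot2^j$ iterations, a contradiction. The lemma follows because $\Delta_J=\rho R^2/(TN^2)$. ∎

The explicit local step takes $T$ projected subgradient steps. Put $c_i=\mu\pi_i$ and $\Psi_i=\phi_i-f_i$. Node $i$ computes
$$
\begin{aligned}
\xi^0&=\operatorname*{argmin}_{\xi\in\mathcal X_0}\ \Psi_i(\xi),\\
\xi^t&=\operatorname*{argmin}_{\xi\in\mathcal X_0}\ \langle g^{t-1},\xi\rangle+\Psi_i(\xi)+\tfrac{c_i(t-1)}4\|\xi-\xi^{t-1}\|^2,\qquad t=1,\dots,T,\\
x_i&=\tfrac2{T(T+1)}\textstyle\sum_{t=1}^Tt\,\xi^t,\qquad p_i=\xi^T,
\end{aligned}\tag{SD-ex}
$$
where $g^{t-1}\in\partial f_i(\xi^{t-1})$. Each minimization is a Euclidean projection onto $\mathcal X_0$.

**Theorem 1.** *Suppose Assumption 1 holds, and that at every point of $\mathcal X_0$ node $i$ can compute a subgradient of $f_i$ of norm at most $G_i$, where $G_i>0$. Let $G=\sum_iG_i$, $\pi_i=G_i/G$ and $\rho=2GN\sqrt T/R$. After at most $256DN$ rounds and $128NT$ subgradients per node, (SD) with (SD-ex) gives all nodes a common point $\bar y\in\mathcal X_0$ such that*
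$$F(\bar y)-F^\star\le\frac{15\,GR}{N\sqrt T}.$$

*Proof.* Fix $i$, and put $e_t=\|\xi^t-\xi^{t-1}\|$ and $r_t=\|x^\circ-\xi^t\|^2$. The function minimized by $\xi^t$ is $\frac{c_i(t+1)}2$-strongly convex, so
$$\langle g^{t-1},\xi^t-x^\circ\rangle+\Psi_i(\xi^t)-\Psi_i(x^\circ)\le\frac{c_i(t-1)}4(r_{t-1}-e_t^2)-\frac{c_i(t+1)}4r_t .$$
Since $f_i$ is convex and $G_i$-Lipschitz,
$$f_i(\xi^t)-f_i(x^\circ)\le\langle g^{t-1},\xi^t-x^\circ\rangle+2G_ie_t .$$
Next, $2G_ie_t-\frac{c_i(t-1)}4e_t^2\le\frac{8G_i^2}{c_it}$. For $t\ge2$ this follows by maximizing over $e_t$. For $t=1$ it follows from $e_1\le G_i/c_i$, which holds because projections are nonexpansive. Adding these inequalities and multiplying by $t$,
$$t\big(\phi_i(\xi^t)-\phi_i(x^\circ)\big)\le\frac{c_i}4\big(t(t-1)r_{t-1}-t(t+1)r_t\big)+\frac{8G_i^2}{c_i}.$$
Sum over $t$, divide by $T(T+1)/2$ and use the convexity of $\phi_i$. This gives
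$$\phi_i(x_i)+\frac{\mu\pi_i}2\|x^\circ-p_i\|^2\le\phi_i(x^\circ)+\frac{16G_i^2}{\mu\pi_i(T+1)}.$$
Since $\mu\ge\rho/T$ and $\sum_iG_i^2/\pi_i=G^2$, inequality (4) holds with $\eta=16G^2/\rho$, even without its term $\Delta$.

Finally,
$$F(\bar y)\le f(y)+G\sum_i\pi_i\|y_i-\bar y\|\le f(y)+G\sqrt{S(y)}\le\Phi(y)+\frac{G^2}{2\rho}.$$
Lemma 2 now gives
$$F(\bar y)-F^\star\le\frac{3\rho R^2}{TN^2}+\frac{33G^2}{2\rho}=\frac{57}{4}\cdot\frac{GR}{N\sqrt T}.\qquad∎$$

**Remark 2.** The hypothesis of [20, Theorem 1] also bounds the subgradients in the $l_2$ norm. At the consensus point $\mathbf 1_m\otimes\bar y$, the error measure used there equals $F(\bar y)-F^\star$. By (3), the two extreme choices of $T$ give the following.

1. For $T=1$, each iteration uses one subgradient and the error is $O(GRD/K)$.
2. For $T=N$, the error is $O(GR(D/K)^{3/2})$. Accuracy $\varepsilon\le GR$ then costs $O((GR/\varepsilon)^{4/3})$ subgradients per node.

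On the simplex, the nodes need not exchange $n$-dimensional real vectors.

**Corollary 1.** *Let $\mathcal X_0$ be the simplex, $R=1$ and $T=N$. The bound of Theorem 1 can be attained in $O(DN)$ rounds, with each node originating $O(N^3\log(mn))$ bits in total.*

*Proof.* Every announcement below is relayed along the tree to all nodes, and each node computes the centroid $z$ itself. In stage $j\ge1$ we have $\theta=\delta=2^{-j}$ and $\Delta=\rho\delta^3$. Put $\kappa=\delta^3/8$.

All nodes keep vectors $\hat y_i$ with $0\le\hat y_i\le y_i$, initially zero, and multiply them by $1-\theta$ at each accepted step. At the start of each stage and after each accepted step, node $i$ announces $y_i-\hat y_i$ rounded down to multiples of $\kappa$. The announced vector is added to $\hat y_i$. The nodes use $h=\sum_i\pi_i\hat y_i$ in place of $\bar y$. The entries of $\bar y-h$ lie in $[0,\kappa]$ and have sum at most one.

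In each iteration, node $i$ also announces $p_i$ rounded down to multiples of $\delta^2/4$, which we call $\hat p_i$. Finally, it announces its term of $v-\Phi(y)$ to accuracy $\Delta/(4m)$.

Using $h$ changes $\phi_i$ on the simplex by an amount in $[0,\pi_i\Delta/8]$. Rounding $p_i$ increases $\|x^\circ-p_i\|^2$ by
$$\langle p_i-\hat p_i,\,2x^\circ-p_i-\hat p_i\rangle\le\delta^2/2.$$
Hence (4) holds for the exact $\phi_i$ and the rounded points $\hat p_i$, with the same $\eta$. The computed value of $\Phi(y)$ changes by $\frac\rho2\|\bar y-h\|^2\le\Delta/16$. The error in the test is thus at most $\Delta/8+\Delta/16+\Delta/4<\Delta/2$, and Lemma 2 applies.

The nodes output the projection of $h$ onto the simplex, which is within $\sqrt\kappa$ of $\bar y$. This adds at most $G/\sqrt{8N^3}$ to the error, and $57/4+1/\sqrt8<15$. (For $N=1$ the bound holds at every point of the simplex.)

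It remains to count bits. We encode a rounded vector by listing one coordinate index per grid unit.

- An accepted step raises $\|y_i-\hat y_i\|_1$ by at most $\theta$. The updates of $\hat y_i$ in stage $j$ therefore have total mass at most $65$, and need $O(8^j)$ indices.
- Each $\hat p_i$ needs at most $4\cdot4^j$ indices, which again gives $O(8^j)$ per stage.
- The scalar of node $i$ is at least $-3\rho\pi_i$. It can therefore be capped at $3\rho$, since that value already forces a rejection. It then takes $O(j+\log m)$ bits.

Summing over $j\le J$ completes the proof. ∎

We turn to the implicit local step, which needs no bound on the subgradients:
$$x_i=p_i=\operatorname*{argmin}_{\xi\in\mathcal X_0}\ \phi_i(\xi).\tag{SD-im}$$

**Theorem 2.** *Suppose Assumption 1 holds. Let $\pi_i=1/m$, $T=N$ and $\rho=mN^{3/2}/\alpha$, and put $V=3mR^2+\frac12\|u^\star\|^2$. After at most $256DN$ rounds, (SD) with (SD-im) produces $y\in\mathcal X$ such that*
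$$\ell(y)-\ell(x^\star)+\frac14\langle L_dy,y\rangle\le\frac V{\alpha N^{3/2}},\qquad\|y-\mathbf 1_m\otimes\bar y\|\le\frac{2\sqrt V}{N^{3/2}}.$$

*Proof.* Each $\phi_i$ is $\mu\pi_i$-strongly convex, so (4) holds with $\eta=0$. Put $A=N^{3/2}$ and $b=\|y-\mathbf 1_m\otimes\bar y\|$. Lemma 2 reads
$$f(y)-F^\star+\frac{Ab^2}{2\alpha}\le\frac{3mR^2}{\alpha A}.$$
We have $\|E_s^\top y\|^2\le\gamma\langle L_dy,y\rangle\le\gamma\lambda b^2\le b^2/(2\alpha^2)$. Therefore
$$\langle E_su^\star,y\rangle\le\frac{\|u^\star\|\,b}{\sqrt2\,\alpha}\le\frac{\|u^\star\|^2}{2\alpha A}+\frac{Ab^2}{4\alpha}.$$
Adding the two displays,
$$\ell(y)-\ell(x^\star)+\frac{Ab^2}{4\alpha}\le\frac V{\alpha A}.$$
The first claim follows from $\langle L_dy,y\rangle\le\lambda b^2\le Ab^2/\alpha$. The second follows from $\ell(y)\ge\ell(x^\star)$. ∎

**Remark 3.** On the simplex, started from the uniform distribution and a zero multiplier, [20, Theorem 2] bounds the first of these error measures by
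$$\frac{m\ln n+\frac12\|u^\star\|^2}{\alpha}\cdot\frac1K .$$
By (3), Theorem 2 replaces this with
$$\frac{3m+\frac12\|u^\star\|^2}{\alpha}\cdot\Big(\frac{512D}K\Big)^{3/2}.$$
Neither method needs to know $u^\star$.

## 4 Worst-case examples

We now show that the exponent $3/2$ cannot be improved. Let $\mathcal X_0$ be the simplex and let $m\ge2$.

In a *black-box method*, node $i$ learns about $f_i$ only through calls of the following kind. It chooses a closed function $\varphi$ that is strictly convex on its domain, which must meet $\mathcal X_0$. It receives the minimizer $x$ of $f_i+\varphi$ over $\mathcal X_0$, together with $f_i(x)$ and $\partial f_i(x)$. This covers Euclidean and entropic proximal steps. Taking $\varphi$ to be the indicator of a point gives values and subgradients.

A node may make $Q$ calls at each time $\tau=0,\dots,K$, where $\tau$ is the number of completed rounds. Computation, randomization and message sizes are unrestricted. At the end, node $i$ outputs $\hat x_i\in\mathcal X_0$. The methods of [20] and of Section 3 are of this form.

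**Theorem 3.** *Fix a connected graph and integers $K,Q\ge1$. Let $k=2\lfloor K/D\rfloor+2$ and $n\ge k+8k^3(2Q(K+1)+m)$. For every black-box method, there are convex costs with the following properties.*

1. *Two costs have subgradients of norm at most $2$ on the simplex, and the others vanish.*
2. *Assumption 1 holds with $R=1$ and $\|u^\star\|^2\le2D/\min_es_e$.*
3. *With probability at least $1/2$,*
$$\min\Big\{\ell(\hat x)-\ell(x^\star),\ \min_iF(\hat x_i)-F^\star\Big\}\ge\frac1{400}\Big(1+\frac KD\Big)^{-3/2}.$$

*Proof.* Choose nodes $A$ and $B$ at distance $D$, and draw distinct indices $j_1,\dots,j_k$ uniformly at random. Put $\beta=1/(4k^2)$ and $c=1/(2\sqrt k)$. Define the links
$$r_1(x)=\big(\tfrac1k-x[j_1]\big)_+,\qquad r_t(x)=\big(x[j_{t-1}]-x[j_t]-\beta\big)_+\quad(2\le t\le k),$$
and the costs
$$f_A(x)=\big\|(r_t(x))_{t\text{ odd}}\big\|+\frac c2\|x\|^2,\qquad f_B(x)=\big\|(r_t(x))_{t\text{ even}}\big\| .$$
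Links of the same parity involve disjoint coordinates, so each of the two norms is $\sqrt2$-Lipschitz in $x$. This proves item 1.

At the minimizer $x^\circ$, there are $g_A\in\partial f_A(x^\circ)$ and $g_B\in\partial f_B(x^\circ)$ such that $-g_A-g_B$ is normal to $\mathcal X_0$. Set $u^\star_e=\pm g_B/\sqrt{s_e}$ along a shortest path from $A$ to $B$, and $u^\star_e=0$ elsewhere. Choose the signs so that $E_su^\star$ equals $g_B$ at $A$, $-g_B$ at $B$ and zero at the other nodes. This proves item 2.

*The solution has mass on every link.* At the uniform distribution on $\{j_1,\dots,j_k\}$, the value of $F$ is $c/(2k)$. Hence $\sum_tr_t(x^\circ)\le\sqrt k\,F^\star\le1/(4k)$. Summing the links gives
$$x^\circ[j_t]\ge\frac1k-\frac1{4k}-k\beta=\frac1{2k}\qquad\text{for all }t.\tag{7}$$

*The method finds at most half of the links.* Let $o_t$ be the owner of link $t$, that is, $A$ for odd $t$ and $B$ for even $t$. Let $\Lambda(i,\tau)$ be the largest $t$ such that
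$$(t-1)D+\operatorname{dist}(i,o_t)\le\tau,$$
or zero if there is none. The left side is nondecreasing in $t$, by the triangle inequality. Three properties follow:

- $\Lambda(i,\tau)\le k/2$ for $\tau\le K$.
- $\Lambda(i',\tau-1)\le\Lambda(i,\tau)$ if $i'$ is $i$ or a neighbor of $i$.
- If $i=o_t$ and $t>\Lambda(i,\tau)$, then $t-1>\Lambda(i,\tau)$. Indeed, $t\ne1$ because $\Lambda(A,\tau)\ge1$, and for this $i$ the defining conditions for $t-1$ and $t$ coincide.

Consider an auxiliary run in which the calls of node $i$ at time $\tau$ are answered after deleting all links $t>\Lambda(i,\tau)$. By the second property and induction, the state of node $i$ at time $\tau$ depends only on the random seeds and on $j_1,\dots,j_{\Lambda(i,\tau)}$.

Let $x$ be a point returned to or output by node $i$ at time $\tau$ in this run. Call it *bad* if $x[j_t]\ge\beta$ for some $t>\Lambda(i,\tau)$. A point of the simplex has at most $1/\beta$ entries that are at least $\beta$. Given the state of the node, each such $j_t$ is uniform on at least $n-k$ values. Thus $x$ is bad with probability at most $4k^3/(n-k)$. The answers at $A$ and $B$ and the outputs number at most $2Q(K+1)+m$. With probability at least $1/2$, none of them is bad.

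On that event, the third property shows that each deleted link vanishes in a neighborhood of the returned point. By convexity, the true cost then gives the same minimizer, value and subdifferential. By induction over the calls, the true and auxiliary runs coincide. In particular, $\hat x_i[j_t]<\beta\le1/(4k)$ for all $i$ and all $t>k/2$.

*Conclusion.* On the same event, (7) gives $\|\hat x_i-x^\circ\|^2\ge1/(32k)$ for all $i$. The function $F$ is $c$-strongly convex and is minimized over $\mathcal X_0$ at $x^\circ$. The function $\ell$ is minimized over $\mathcal X$ at $x^\star$, and $\ell(x)-\frac c2\|x_A\|^2$ is convex. Both errors in item 3 are therefore at least
$$\frac c{64k}=\frac1{128k^{3/2}}\ge\frac1{400}\Big(1+\frac KD\Big)^{-3/2}.$$
By averaging, some fixed choice of the indices gives this with probability at least $1/2$. ∎

**Remark 4.** Consider costs on the simplex whose Lipschitz constants sum to at most $G$. Theorem 1 and a rescaling of Theorem 3 show that for $K\ge256D$, the best error bound valid in all dimensions is
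$$\Theta\big(G(D/K)^{3/2}\big)$$
on every connected graph, with absolute constants. Theorem 3 also shows that the exponent in Theorem 2 is optimal for the error measure of [20].

**Remark 5.** On a fixed graph, Corollary 1 uses $O(G^2\varepsilon^{-2}\log n)$ bits. This is optimal for any protocol in which all nodes output a solution, when $\varepsilon/G$ is small and $n\ge(G/\varepsilon)^4$. To see this, let $q=\lfloor G^2/(5\varepsilon^2)\rfloor$. Let the only nonzero cost be $G\|x-a\|$, where $a$ is uniform on a $q$-element set of coordinates. A greedy packing gives $n^{\Omega(q)}$ such sets with pairwise intersections of size at most $q/2$. The corresponding points $a$ are at distance at least $q^{-1/2}>2\varepsilon/G$ from each other. Every other node must therefore receive enough bits to identify $a$.

## 5 Conclusions

On the simplex, under the assumptions of [20], the optimal dimension-independent rate in communication rounds is $K^{-3/2}$. An explicit method attains it with fewer subgradients than the $K^{-1}$ methods of [11, 16] need for the same accuracy.

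The method has costs that those of [20] do not. It uses a spanning tree and function values, its constants are large, and each rejected step requires a center of a log-concave measure. Such centers can be approximated by random sampling [2, 13], but this is far more expensive than an entropic update. The gain also depends on measuring subgradients and multipliers in the $l_2$ norm, as [20] does.

Two questions remain open. One is whether Theorem 1 is sharp for intermediate values of $T$. The other is whether a method with closed-form updates and one gossip step per iteration can attain $K^{-3/2}$.
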